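# A Short Proof of Sufficient Conditions for String Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Karafyllis, Theodosis and Papageorgiou gave Lyapunov-based sufficient conditions for the $L^p$ string stability, $1\le p<+\infty$, of homogeneous bidirectional strings. We prove their two-sided and one-sided theorems, with the same constants, by one short argument: we assign a flux to every link of the string, and the fluxes telescope. Forward completeness follows when the sublevel sets of the Lyapunov function are closed and the vector field is bounded on them. The same telescoping also gives their three trajectory-based criteria for forward complete strings.

**Keywords:** String Stability, Interconnected Systems, Dissipativity.

## 1. Introduction

A string is a chain of identical systems, each coupled to its neighbors, such as a platoon of vehicles. String stability asks that the effect of disturbances entering at the ends be bounded by gains that do not depend on the length of the chain. See [9] for a classical treatment, [6] for $L^p$ estimates in cascades, and [5] for $L^\infty$ estimates in bidirectional platoons.

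Karafyllis, Theodosis and Papageorgiou [4] obtained five criteria for nonlinear strings. Theorems 1–3 in [4] are trajectory-based and follow the small-gain tradition of [1]; that approach has since been applied to cruise control in [10]. Theorems 4 and 5 in [4] are Lyapunov-based. We regard Theorem 4 as the main result, since it has the longest proof of the five and is the one applied to vehicles in [4]. We know of no proof of it other than the original.

In this note we give a simpler proof of that theorem, which covers Theorem 5 in [4] at the same time. The original proof first adds the dissipation inequalities of the components. It then re-indexes the sums, pairs the coupling terms and estimates what is left at the ends. We instead choose a flux for which the hypotheses give the same balance inequality at every component, including the first and the last. The sum then telescopes immediately. We also shorten the proof of forward completeness, and find that two of the three boundedness assumptions in [4] are redundant. Finally, we derive the trajectory-based criteria from the same telescoping, so that all five theorems are covered.

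The underlying ideas are classical. The addition of storage functions over links whose supply rates cancel is due to Willems [11]; see [2] for converse results for linear networks. The weighted sum of Lyapunov functions that we estimate is the one used in [4]. Local balance laws with an energy flux are standard for lattice systems (see [7]). The truncation in the trajectory-based proof is Stampacchia's; see [12] for its use in Input-to-State Stability. Our contribution is the choice of fluxes and the resulting shorter route to the theorems in [4].

Section 2 recalls the definitions. Sections 3 and 4 state the trajectory-based and the Lyapunov-based criteria. The proofs are collected in Section 5, and Section 6 compares them with the original ones.

**Notation and Basic Notions.**

* $\mathbb{R}_+=[0,+\infty)$, $|\cdot|$ is the Euclidean norm, and "a.e." means almost everywhere.
* For $A\subseteq\mathbb{R}^k$, $\mho(A)$ is the set of measurable $u:\mathbb{R}_+\to A$ that, on each bounded interval, take values a.e. in some compact subset of $A$.
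* $\|y\|_{[0,t],p}$ is the $L^p$ norm of $|y|$ on $[0,t]$.
* A system is forward complete if, for all initial states and admissible inputs, its solution exists in the state space for all $t\ge0$.

## 2. Strings and String Stability

Let $D\subseteq\mathbb{R}^k$ be open and let $\Omega,S\subseteq D$ both contain $0$. Let $f:D^3\to\mathbb{R}^k$ be locally Lipschitz, and let $h:D\to\mathbb{R}^m$ be continuous with $h(0)=0$. The string of length $n\ge1$ is

$$\dot x_i=f(x_{i-1},x_i,x_{i+1}),\quad i=1,\dots,n,\qquad x_0=u\in\mho(\Omega),\quad x_{n+1}=w\in\mho(S).\tag{2.1}$$

Its state is $x=(x_1,\dots,x_n)\in D^n$, with initial value $x(0)=\xi$. We write $y_i=h(x_i)$ for all $i=0,\dots,n+1$, so that $y_0=h(u)$ and $y_{n+1}=h(w)$.

The only result on differential equations that we use is Carathéodory's existence and uniqueness theorem ([8], Appendix C.3). It says that, for given inputs, every initial time $t_0\ge0$ and every initial state in $D^n$, system (2.1) has a unique locally absolutely continuous solution in $D^n$ on a maximal interval $[t_0,T)$, where $t_0<T\le+\infty$.

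**Definition 1 (String Stability, [4]):** *Let $p\in[1,+\infty]$. The string (2.1) is $L^p$ string stable if it is forward complete for every $n$ and there are non-decreasing $a_1,a_2\in C^0(\mathbb{R}_+;\mathbb{R}_+)$, independent of $n$, and $Q_n\in C^0(D^n;\mathbb{R}_+)$ such that all solutions satisfy*

$$\|y_i\|_{[0,t],p}\le a_1\big(\|y_0\|_{[0,t],p}\big)+a_2\big(\|y_{n+1}\|_{[0,t],p}\big)+Q_n(\xi),\qquad t\ge0,\quad i=1,\dots,n.\tag{2.2}$$

*When $S=\{0\}$, this property is called $L^p$ one-sided string stability.*

## 3. Trajectory-Based Criteria

The first group of criteria assumes a gain estimate for a single component.

**Theorem 1 (Trajectory-based conditions):** *Let $p\in[1,+\infty]$, $\gamma,\delta\ge0$ and $Q\in C^0(D;\mathbb{R}_+)$, and let (2.1) be forward complete for every $n$. Assume that for all $u,w\in\mho(D)$ and $z(0)\in D$, the solution of $\dot z=f(u,z,w)$ exists for all $t\ge0$ and satisfies*

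$$\|h(z)\|_{[0,t],p}\le\gamma\|h(u)\|_{[0,t],p}+\delta\|h(w)\|_{[0,t],p}+Q(z(0)).\tag{3.1}$$

*Then the following hold for all solutions of (2.1), all $t\ge0$ and $i=1,\dots,n$.*

**(a)** *If $L\ge1$ and $\theta:=\gamma L+\delta/L<1$, then*

$$(1-\theta)\|y_i\|_{[0,t],p}\le\gamma L^{1-i}\|y_0\|_{[0,t],p}+L^{n-i}\Big(\delta\|y_{n+1}\|_{[0,t],p}+\max_{j}Q(\xi_j)\Big).\tag{3.2}$$

**(b)** *If $\delta=0$ and $\gamma\le1$, then $\|y_i\|_{[0,t],p}\le\gamma\|y_0\|_{[0,t],p}+\sum_{j=1}^nQ(\xi_j)$.*

Part (a) with $L=1$ is Theorem 1 in [4], and part (b) is Theorem 2 in [4].

For Theorem 3 in [4], where $S=\{0\}$ and $\gamma>0$, take $L=\max(1,\sqrt{\delta/\gamma})$. Then $\theta=\gamma+\delta$ if $\delta<\gamma$, and $\theta=2\sqrt{\gamma\delta}$ otherwise. When $\theta<1$, estimate (3.2) gives (2.2) with the functions stated in [4]:

$$a_1(s)=\frac{\gamma s}{1-\theta},\qquad a_2\equiv0,\qquad Q_n(\xi)=\frac{L^{n-1}}{1-\theta}\max_jQ(\xi_j).$$

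## 4. Lyapunov-Based Criteria

Gain estimates cannot detect that the energy leaving one component is the energy entering the next. The main result takes this cancellation into account.

**Theorem 2 (Lyapunov-based conditions):** *Let $p\in[1,+\infty)$, $V\in C^1(D;\mathbb{R}_+)$ and $g,r:D^2\to\mathbb{R}$. Let $\sigma,\omega,\Gamma_1,\Gamma_2\ge0$, $c>0$ and $L\ge1$ be constants with $\kappa:=c(1-\sigma-\omega)>0$. Assume that*

$$\nabla V(x)f(u,x,w)\le-c|h(x)|^p+g(u,x)+r(x,w),\qquad u,x,w\in D,\tag{4.1}$$

$$r(x,w)+Lg(x,w)\le c\sigma|h(x)|^p+c\omega L|h(w)|^p,\qquad x,w\in D,\tag{4.2}$$

$$g(u,x)\le\Gamma_1|h(u)|^p+c\omega|h(x)|^p,\qquad u\in\Omega,\ x\in D,\tag{4.3}$$

$$r(x,w)\le c\sigma|h(x)|^p+\Gamma_2|h(w)|^p,\qquad x\in D,\ w\in S.\tag{4.4}$$

**(a)** *If (2.1) is forward complete for every $n$, and either $L=1$ or $\Gamma_2=0$, then (2.1) is $L^p$ string stable with*

$$a_1(s)=\Big(\frac{\Gamma_1}{\kappa}\Big)^{1/p}s,\qquad a_2(s)=\Big(\frac{\Gamma_2}{\kappa}\Big)^{1/p}s,\qquad Q_n(\xi)=\Big(\frac1\kappa\sum_{i=1}^nL^{i-1}V(\xi_i)\Big)^{1/p}.$$

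**(b)** *If for every $\rho>0$ the set $\Phi_\rho=\{z\in D:V(z)\le\rho\}$ is closed in $\mathbb{R}^k$ and $f$ is bounded on $\Phi_\rho^3$, then (2.1) is forward complete for every $n$.*

**Remarks on Theorem 2: (i)** Theorem 4 in [4] is the case $L=1$. Theorem 5 in [4] is the case $S=\{0\}$, $\Gamma_2=0$. The functions $a_1,a_2,Q_n$ agree with those in [4] in both cases.

**(ii)** For forward completeness, [4] assumes that the sets $K_\rho=\{z\in\Phi_\rho:|z|\le\rho\}$ are compact. This implies that $\Phi_\rho$ is closed. Indeed, a convergent sequence in $\Phi_\rho$ lies in some $K_{\rho'}$, so its limit lies in $D$, and hence in $\Phi_\rho$ by continuity of $V$.

**(iii)** It is further assumed in [4] that $f$ is bounded on $\Phi_\rho^3$, on $\bar\Omega\times\Phi_\rho^2$ and on $\Phi_\rho^2\times\bar S$, for all compact $\bar\Omega\subseteq\Omega$ and $\bar S\subseteq S$. Part (b) uses only the first of these conditions. Other criteria for forward completeness on open sets are given in [3].

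The following case of Example 1 in [4] shows the mechanism of the proof.

**Example 1:** Let $D=\mathbb{R}$, $S=\{0\}$, $h(x)=x$ and $f(u,x,w)=au-\mu x-Law$, with $a\in\mathbb{R}$, $\mu>0$ and $L\ge1$. For $V(x)=x^2/2$ we have

$$\frac{d}{dt}V(x_i)+\mu x_i^2=J_{i-1}-LJ_i,\qquad J_i=ax_ix_{i+1}.$$

Thus component $i$ receives the flux $J_{i-1}$, and spends $LJ_i$ in order to deliver $J_i$ to its successor. Theorem 2 applies with $p=2$, $g(u,x)=aux$, $r=-Lg$, $c=\mu$, $\omega=1/2$, $\sigma=\Gamma_2=0$ and $\Gamma_1=a^2/(2\mu)$. It gives $L^2$ one-sided string stability with $a_1(s)=|a|s/\mu$. ◁

## 5. Proofs

Both proofs use the telescoping identity

$$\sum_{i=1}^nL^{i-1}(J_{i-1}-LJ_i)=J_0-L^nJ_n.\tag{5.1}$$

They are otherwise independent of each other.

**Proof of Theorem 1:** Fix a solution and $t\ge0$, and put $Y_i=\|y_i\|_{[0,t],p}$. The signals $x_0,\dots,x_{n+1}$ all belong to $\mho(D)$. Hence the $Y_i$ are finite, and (3.1) gives

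$$Y_i\le\gamma Y_{i-1}+\delta Y_{i+1}+Q(\xi_i),\qquad i=1,\dots,n.\tag{5.2}$$

(a) Put $q=\max_jQ(\xi_j)$, $M_i=L^{n-i}q/(1-\theta)$ and $Z_i=\max(Y_i-M_i,0)$. For $1\le i\le n$ we have $M_i\ge\theta M_i+q=\gamma M_{i-1}+\delta M_{i+1}+q$. Subtracting this from (5.2) and taking positive parts gives $Z_i\le\gamma Z_{i-1}+\delta Z_{i+1}$. Equivalently,

$$(1-\theta)Z_i\le J_{i-1}-LJ_i,\qquad\text{where }J_i:=\gamma Z_i-\delta Z_{i+1}/L.$$

By (5.1) and $0\le Z_i\le Y_i$,

$$(1-\theta)\sum_{i=1}^nL^{i-1}Z_i\le\gamma Y_0+\delta L^{n-1}Y_{n+1}.$$

Keeping one term of the sum and using $Y_i\le M_i+Z_i$ gives (3.2).

(b) By (5.2), $Y_1\le\gamma Y_0+Q(\xi_1)$ and $Y_j-Y_{j-1}\le Q(\xi_j)$ for $j=2,\dots,i$. Add these inequalities. ◁

We turn to the main result.

**Proof of Theorem 2:** Along a solution with maximal interval $[0,T)$, define the fluxes

$$J_0=\Gamma_1|y_0|^p,\qquad J_i=\frac{c\sigma|y_i|^p-r(x_i,x_{i+1})}{L},\quad i=1,\dots,n.$$

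Then $g(x_{i-1},x_i)\le J_{i-1}+c\omega|y_i|^p$: this is (4.3) for $i=1$ and (4.2) for $i>1$. Substitution in (4.1) gives, a.e.,

$$\frac{d}{dt}V(x_i)+\kappa|y_i|^p\le J_{i-1}-LJ_i,\qquad i=1,\dots,n.\tag{5.3}$$

Moreover, (4.4) says that $-LJ_n\le\Gamma_2|y_{n+1}|^p$. Summing (5.3) by means of (5.1) and then integrating, we obtain for all $t<T$

$$\sum_{i=1}^nL^{i-1}\Big(V(x_i(t))+\kappa\|y_i\|_{[0,t],p}^p\Big)\le\sum_{i=1}^nL^{i-1}V(\xi_i)+\Gamma_1\|y_0\|_{[0,t],p}^p+L^{n-1}\Gamma_2\|y_{n+1}\|_{[0,t],p}^p.\tag{5.4}$$

(a) Here $T=+\infty$ and $L^{n-1}\Gamma_2=\Gamma_2$. The left side of (5.4) is at least $\kappa\|y_i\|^p_{[0,t],p}$ for each $i$. Since $s\mapsto s^{1/p}$ is subadditive, (2.2) follows with the stated $a_1,a_2,Q_n$.

(b) Suppose that $T<+\infty$. On $[0,T]$ the inputs lie a.e. in a compact subset of $D$, on which $h$ and $V$ are bounded. By this and (5.4), a single set $\Phi_\rho$ contains all of $x_0(t),\dots,x_{n+1}(t)$ for a.e. $t<T$. Hence $\dot x$ is essentially bounded, so $x(t)$ has a limit as $t\to T^-$. This limit lies in the closed set $\Phi_\rho^n\subseteq D^n$. The solution that starts from it at time $T$ extends $x$, contradicting the maximality of $T$. ◁

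## 6. Concluding Remarks

The proof of Theorem 2 reaches the same energy estimate as [4], with three savings.

- The pointwise substitution (5.3) replaces the index shifts and the collection of end terms in (6.21)–(6.23) of [4].
- The one-sided theorem needs no second computation, such as (6.26)–(6.32) of [4], because the weight $L$ is built into the flux.
- The inputs are placed in the same sublevel set as the states. This removes the separate treatment of the first, interior and last components, and covers $n=1$, where one component sees both inputs. We also avoid constructing a compact set that contains the trajectory, and we do not need the theorem that a solution with finite escape time leaves every compact set.

For the trajectory-based criteria the gain is smaller, since the maximum argument in [4] is already brief. The benefit there is that Theorems 1 and 3 in [4] share one proof, which rests on the same identity (5.1) as the Lyapunov-based results.
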